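# Extremal spectral zeros of symmetric MIMO systems with interlaced poles and zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SISO RC or RL network is determined, up to scale, by its interlaced poles and zeros, and so are its spectral zeros. In the MIMO case, many systems share the same poles and zeros while having different spectral zeros. This paper asks what distinguishes the SISO system among them.

We consider strictly passive systems with a symmetric state-space realization and prescribed, strictly interlaced poles and zeros. We prove that the SISO system has the least spread spectral zeros, in the sense of log-majorization, and that all the inequalities are strict once there are two or more ports. This determines the exact range of the product of the $k$ slowest spectral zeros, for every $k$. In matrix terms, among positive definite $P\le Q$ with given strictly interlaced spectra, the eigenvalues of $QP$ are least spread exactly when $Q-P$ has rank one. Without interlacing, a least spread system need not exist.

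The proof applies the Wright–Fisher operator to a two-variable determinantal polynomial. We also obtain the analogous theorem for convex combinations of $P$ and $Q$, and sharp pole/zero bounds on $\sum_i\sigma_i/(1-\sigma_i^2)$, where the $\sigma_i$ are the positive-real singular values.

**Index Terms:** spectral zeros, zeros interlacing poles (ZIP), symmetric state-space systems, RC/RL multi-ports, majorization, real stable polynomials.

## 1. Introduction

The impedance of an RC one-port has real poles and zeros that alternate along the negative axis. Its spectral zeros are the exponents in its optimal charging and discharging trajectories, and they can be computed from the poles and zeros. For a multi-port they also depend on how the internal modes are coupled through the ports.

Suppose a symmetric multi-port has the zeros-interlacing-poles (ZIP) property. Then its poles and zeros are also those of a passive one-port. This paper compares the two networks: *when the poles and zeros are held fixed, in which direction do extra ports move the spectral zeros, and how far?* We show that extra ports always spread the spectral zeros apart, and we give sharp limits on the spread.

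### A. Background and related work

Symmetric passive systems belong to Willems' class of relaxation systems [1]. Kumar and Belur [2] extended the ZIP property to such systems with several ports. They proved that the spectral zeros are real and that the $i$-th one lies between the $i$-th pole and the $i$-th zero. They also proposed relating the positive-real singular values to the pole/zero data.

The squared spectral zeros are the eigenvalues of a product $QP$ with $0<P\le Q$, where the spectra of $P$ and $Q$ give the poles and zeros. Without the constraint $P\le Q$, the possible spectra of $QP$ are described by the multiplicative Horn inequalities [3]. Buch [4] describes the spectra of Hermitian matrices whose sum is semidefinite of bounded rank. These descriptions are linear in the eigenvalues or in their logarithms. The present problem combines an additive constraint with a multiplicative conclusion, and its sharp bound is given by the roots of a polynomial.

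Gribinski [5] gives residue criteria for majorization between two polynomials with a common interlacer. Here we need to compare one polynomial with an entire family arising from matrices.

Two ingredients of the proof come from earlier work. The first is the Helton–Vinnikov theorem [6], [7], which allows matrices to be replaced by polynomials. Speyer [8] used it in this way for Horn's problem. The second is the Wright–Fisher operator. Liggett and Vandenberg-Rodes [9] showed that its semigroup preserves real-rootedness of probability generating functions, and noted that it fails to do so for general polynomials. We show that interlacing makes it preserve a class of two-variable stable polynomials, and that it moves their roots monotonically in the majorization order.

### B. Two RC networks with the same poles and zeros: example

The first impedance below is the introductory example of [2]:

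$$
g(s)=\frac{(s+2)(s+5)}{(s+1)(s+3)},\qquad G(s)=\operatorname{diag}\Big(\frac{s+2}{s+1},\ \frac{s+5}{s+3}\Big).
$$

Both have poles $-1,-3$ and zeros $-2,-5$. The spectral zeros of $g$ are the roots of $s^4-15s^2+30$, approximately $\pm1.542$ and $\pm3.553$. Those of $G$ are $\pm\sqrt2\approx\pm1.414$ and $\pm\sqrt{15}\approx\pm3.873$, which lie further apart.

Interlacing places the smallest positive spectral zero in $(1,2)$. Its exact range, over all symmetric systems with these poles and zeros, turns out to be $[1.414\ldots,\,1.541\ldots]$.

### C. Contributions of the paper

The first four results concern strictly passive symmetric systems with fixed, strictly interlaced poles and zeros.

- The spectral zeros of every such system log-majorize those of the SISO system. Equality in a single nontrivial partial product forces the system to be SISO: Theorem 4.3.
- The resulting range of each partial product is exact, and systems with at most two ports already fill it: Theorem 4.5.
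- The SISO system also has the least spread closed-loop poles under scalar negative feedback, when the feed-through is normalized to the identity: Theorem 3.5.
- The quantity $\sum_i\sigma_i/(1-\sigma_i^2)$ has attained upper and lower bounds in terms of the poles and zeros. The SISO system is the only maximizer: Theorem 5.2.
- For some non-interlaced poles and zeros, no system has least spread spectral zeros: Example 6.2.

### D. Organization of the paper

Section 2 fixes notation and states the known results that we use. Section 3 develops the deformation of matrix pencils. Section 4 contains the main results on spectral zeros, and Section 5 treats positive-real singular values. Examples are in Section 6 and concluding remarks in Section 7.

## 2. Preliminaries

### A. Symmetric state-space systems

Consider a strictly passive real system $(A,B,C,D)$ with $A=A^T<0$, $D=D^T>0$ and $C=\pm B^T$. The matrix $B\in\mathbb R^{n\times m}$ has full column rank, so $m$ is the number of independent ports. We assume $n\ge2$ and allow $1\le m\le n$.

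Rescaling the ports gives $D=I$ without changing the poles, the zeros or the Hamiltonian matrix. Inverting the system then exchanges the cases $C=\pm B^T$. It swaps poles with zeros and preserves the Hamiltonian matrix [2]. Hence it suffices to treat

$$
G(s)=I+B^T(sI+P)^{-1}B,\qquad P=P^T>0. \tag{1}
$$

Put $M:=BB^T$ and $Q:=P+M$.

We work with positive rates, indexed in increasing order. The poles are $-p_i$ and the zeros are $-z_i$, where $p_i$ and $z_i$ are the eigenvalues of $P$ and $Q$. The spectral zeros are $\pm\mu_i$, where $\mu_i>0$ and $\mu_i^2$ are the eigenvalues of $QP$ [2].

### B. ZIP systems and the associated SISO system

Except in Example 6.2, we fix

$$
0<p_1<z_1<p_2<z_2<\dots<p_n<z_n. \tag{2}
$$

**Definition 2.1.** $\mathcal S(p,z)$ is the set of all systems (1), with any number of ports, that have these poles and zeros.

All these realizations are minimal, since an eigenvector of $P$ annihilated by $B^T$ would give $P$ and $Q$ a common eigenvalue.

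Define $b(p,z)\in\mathbb R^n$ by

$$
b_i(p,z)=\Big((z_i-p_i)\prod_{l\ne i}\frac{z_l-p_i}{p_l-p_i}\Big)^{1/2}. \tag{3}
$$

Partial fractions give

$$
g(s):=\prod_i\frac{s+z_i}{s+p_i}=1+\sum_i\frac{b_i^2}{s+p_i}.
$$

Thus $\operatorname{diag}(p)+bb^T$ has eigenvalues $z$. This remains true, with $b$ continuous in $(p,z)$, whenever $p_i\le z_i<p_{i+1}$.

The function $g$ is the only SISO transfer function in $\mathcal S(p,z)$. Its spectral zeros $\pm\hat\mu_i$ are the roots of

$$
\prod_i(s-z_i)(s+p_i)+\prod_i(s+z_i)(s-p_i). \tag{4}
$$

The set $\mathcal S(p,z)$ also contains the *decoupled system* $\operatorname{diag}\big((s+z_i)/(s+p_i)\big)$, for which $\mu_i=\sqrt{p_iz_i}$.

### C. Algebraic Riccati equation

For (1), the positive-real algebraic Riccati equation (ARE) is

$$
PK+KP=\tfrac12(I-K)M(I-K). \tag{5}
$$

Its minimal solution $K_{\min}>0$ is the unique symmetric solution for which $-P-\frac12M(I-K)$ is Hurwitz. A symmetric realization is positive-real balanced [2]. That is, $K_{\max}=K_{\min}^{-1}$, and the positive-real singular values $\sigma_i$ are the eigenvalues of $K_{\min}$.

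### D. Majorization

For $x,y\in\mathbb R^n$, write $x\prec y$ if, after both are arranged increasingly,

$$
\sum_{i\le k}x_i\ge\sum_{i\le k}y_i\quad(1\le k<n),\qquad \sum_{i\le n}x_i=\sum_{i\le n}y_i.
$$

This is what we mean by "$x$ is less spread than $y$". It implies $\sum\varphi(x_i)\le\sum\varphi(y_i)$ for convex $\varphi$.

Let $\mathrm{sv}(\cdot)$ be the increasing vector of singular values. For nonsingular $R_1,R_2$, the inequalities of A. Horn and of Gel'fand–Naimark [10, Section III.4] are

$$
\log\mathrm{sv}(R_1R_2)\prec\log\mathrm{sv}(R_1)+\log\mathrm{sv}(R_2), \tag{6}
$$

$$
\log\mathrm{sv}(R_1R_2)-\log\mathrm{sv}(R_2)\prec\log\mathrm{sv}(R_1). \tag{7}
$$

### E. Determinantal representations

**Theorem 2.2** (Helton–Vinnikov [6]; Lewis–Parrilo–Ramana [7]). *Let $f(s,t)$ be a real polynomial of total degree $N$ in which $s^N$ has coefficient $1$. Suppose $f(\cdot,t)$ has only real roots for every real $t$. Then $f(s,t)=\det(sI-L-tV)$ for some real symmetric $N\times N$ matrices $L,V$.*

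This is the theorem of [7] applied to the homogenization $w^Nf(s/w,t/w)$. Real-rootedness in $s$ at $w=0$ follows by continuity.

## 3. Symmetric pencils with interlaced end-points

In this section fix $N\ge2$ and real numbers

$$
\alpha_1<\beta_1<\alpha_2<\dots<\alpha_N<\beta_N.
$$

Write $\chi_\alpha(s)=\prod(s-\alpha_i)$ and $\chi_\beta(s)=\prod(s-\beta_i)$.

**Definition.** $\mathcal F$ is the set of polynomials $f(s,t)=\det(sI-L-tV)$ with $L,V$ real symmetric, $V\ge0$, $f(s,-1)=\chi_\alpha(s)$ and $f(s,1)=\chi_\beta(s)$.

The spectra of $L\pm V$ are prescribed, so the admissible pairs $(L,V)$ form a compact set. Hence $\mathcal F$ is compact.

For $|t|\le1$, let $\lambda_i(f,t)$ be the $i$-th root of $f(\cdot,t)$. Weyl monotonicity gives $\lambda_i(f,t)\in[\alpha_i,\beta_i]$, so these roots are simple. A member of $\mathcal F$ that is affine in $t$ must equal

$$
\hat f(s,t):=\tfrac{1-t}2\chi_\alpha(s)+\tfrac{1+t}2\chi_\beta(s).
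$$

We first describe $\mathcal F$ without matrices. This is a standard consequence of Theorem 2.2; compare [11].

**Lemma 3.1.** *A real polynomial $f$ belongs to $\mathcal F$ if and only if*

1. *it has total degree $N$, and $s^N$ has coefficient $1$;*
2. *$f(s,-1)=\chi_\alpha(s)$ and $f(s,1)=\chi_\beta(s)$;*
3. *$f(s,t)\neq0$ whenever $\operatorname{Im}s>0$ and $\operatorname{Im}t\le0$.*

*Proof.* For $f\in\mathcal F$, conditions 1 and 2 are clear. Condition 3 holds because $sI-L-tV$ then has positive definite imaginary part.

Conversely, condition 3 makes $f(\cdot,t)$ real-rooted for real $t$, so Theorem 2.2 supplies $L$ and $V$. Suppose $V$ has a negative eigenvalue. Since $r^{-1}(L-jrV)\to-jV$ as $r\to\infty$, the matrix $L-jrV$ has an eigenvalue in the open upper half-plane for large $r$. This contradicts condition 3 at $t=-jr$. ∎

The next lemma concerns polynomials in one variable.

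**Lemma 3.2.** *Let $q(t)=c\prod_{a=1}^d(t-t_a)$, with $c\ne0$, $d\le N$ and all $\operatorname{Im}t_a>0$. Suppose that the continuous argument of $q(t)$ increases by less than $\pi$ as $t$ runs from $-1$ to $1$. Then, for $0\le\varepsilon\le N^{-2}$, the polynomial*

$$
q_\varepsilon:=q+\varepsilon(1-t^2)q''
$$

*has no zero with $\operatorname{Im}t\le0$.*

*Proof.* We may assume $d\ge2$. The leading coefficient of $q_\varepsilon$ is $c\,(1-\varepsilon d(d-1))\neq0$, so its $d$ roots depend continuously on $\varepsilon$. It therefore suffices to exclude real roots throughout the stated range of $\varepsilon$.

*Case $|t|>1$.* By the Gauss–Lucas theorem, the roots of $q'$ also lie in the open upper half-plane. Hence $q'(t)/q(t)$ and $q''(t)/q'(t)$ both have positive imaginary part. Their product $q''(t)/q(t)$ is therefore not a positive number. But $q_\varepsilon(t)=0$ would require $\varepsilon(t^2-1)\,q''(t)/q(t)=1$.

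*Case $|t|\le1$.* Each $\arg(\tau-t_a)$ increases with real $\tau$. So every product

$$
c\prod_a(\tau_a-t_a),\qquad \tau_1,\dots,\tau_d\in[-1,1], \tag{8}
$$

lies in the sector $\{w\ne0:\arg q(-1)\le\arg w\le\arg q(1)\}$. This sector is convex, because its opening is less than $\pi$.

For $a<a'$, let $q^\pm_{aa'}$ be the product (8) with $\tau_a=\tau_{a'}=\pm1$ and every other $\tau$ equal to $t$. We have

$$
\tfrac{1+t}2(1-t_a)(1-t_{a'})+\tfrac{1-t}2(1+t_a)(1+t_{a'})=(t-t_a)(t-t_{a'})+1-t^2.
$$

Multiplying by the remaining factors and summing over pairs gives

$$
q_\varepsilon(t)=\big(1-\varepsilon d(d-1)\big)q(t)+\varepsilon\sum_{a<a'}\big[(1+t)q^+_{aa'}+(1-t)q^-_{aa'}\big].
$$

This is a convex combination of products (8), so it is nonzero. ∎

Interlacing supplies the hypothesis of Lemma 3.2.

**Lemma 3.3.** *If $f\in\mathcal F$ and $0\le\varepsilon\le N^{-2}$, then*

$$
f_\varepsilon:=f+\varepsilon(1-t^2)\,\partial_t^2f\in\mathcal F. \tag{9}
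$$

*Proof.* Conditions 1 and 2 of Lemma 3.1 are preserved, because $\partial_t^2f$ has total degree at most $N-2$ and $1-t^2$ vanishes at $\pm1$.

Fix $s$ with $\operatorname{Im}s>0$, and put $q(t)=f(s,t)$. By condition 3, all roots of $q$ lie in the open upper half-plane. Since $q(t)=\prod_i(s-\lambda_i(f,t))$ on $[-1,1]$, its argument increases over this interval by

$$
\sum_i\big[\arg(s-\beta_i)-\arg(s-\alpha_i)\big]. \tag{10}
$$

This is the total angle subtended at $s$ by the disjoint bounded intervals $[\alpha_i,\beta_i]$, so it is less than $\pi$. Lemma 3.2 now gives condition 3 for $f_\varepsilon$. ∎

The operator $(1-t^2)\partial_t^2$ is the Wright–Fisher operator on $[-1,1]$. We next compute its effect on the roots. A dot denotes the derivative along (9) at $\varepsilon=0$.

Fix $f\in\mathcal F$ and $t_0\in(-1,1)$. Choose an orthonormal basis in which $L+t_0V=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, and write $V$ as a Gram matrix, $V_{il}=c_i^Tc_l$. Define

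$$
Y(s):=\sum_i\frac{c_ic_i^T}{s-\lambda_i},\qquad \Delta_{il}:=|c_i|^2|c_l|^2-(c_i^Tc_l)^2\ge0.
$$

Sylvester's determinant identity gives

$$
f(s,t_0+u)=f(s,t_0)\det\big(I-uY(s)\big). \tag{11}
$$

**Lemma 3.4.** *With this notation, the following hold.*

1. *The roots at $t_0$ move with velocities*
$$
\dot\lambda_i=2(1-t_0^2)\sum_{l\ne i}\frac{\Delta_{il}}{\lambda_l-\lambda_i}.
$$
2. *Let $J$ be a nonempty proper subset of $\{1,\dots,N\}$. If $\Delta_{il}=0$ for all $i\in J$ and $l\notin J$, then $f=\hat f$.*

*Proof.* By (11), at $t=t_0$,

$$
\frac{\partial_t^2f}{f}=(\operatorname{tr}Y)^2-\operatorname{tr}Y^2=\sum_{i\ne l}\frac{\Delta_{il}}{(s-\lambda_i)(s-\lambda_l)}.
$$

The root $\lambda_i$ is simple, so $\dot\lambda_i$ is $-(1-t_0^2)$ times the residue of this function at $\lambda_i$. This proves Statement 1.

No $c_i$ vanishes, since otherwise $\lambda_i$ would be an eigenvalue of both $L-V$ and $L+V$. The hypothesis of Statement 2 therefore makes all the $c_i$ parallel. Hence $V$ has rank one and $f$ is affine in $t$. ∎

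These lemmas give the additive form of the extremal principle.

**Theorem 3.5.** *Let $P\le Q$ be real symmetric matrices with the strictly interlaced spectra $\alpha$ and $\beta$, and let $0<\theta<1$. Let $\hat\lambda$ be the vector of roots of $(1-\theta)\chi_\alpha+\theta\chi_\beta$. Then*

$$
\hat\lambda\prec\lambda\big((1-\theta)P+\theta Q\big).
$$

*The two vectors coincide if $Q-P$ has rank one. Otherwise all $N-1$ partial-sum inequalities are strict.*

*Proof.* Put $t_0=2\theta-1$ and fix $1\le k<N$. Let $f$ maximize $\sum_{i\le k}\lambda_i(f,t_0)$ over the compact set $\mathcal F$. By Lemmas 3.3 and 3.4,

$$
0\ge\sum_{i\le k}\dot\lambda_i=2(1-t_0^2)\sum_{i\le k<l}\frac{\Delta_{il}}{\lambda_l-\lambda_i}.
$$

All terms on the right are nonnegative, so they vanish. By Statement 2 of Lemma 3.4, the only maximizer is $\hat f$.

Apply this to $L=(P+Q)/2$ and $V=(Q-P)/2$. The coefficient of $t^2s^{N-2}$ in $\det(sI-L-tV)$ is the second elementary symmetric function of the eigenvalues of $V$. Thus this determinant equals $\hat f$ exactly when $V$ has rank one. Finally, both vectors have sum $(1-\theta)\operatorname{tr}P+\theta\operatorname{tr}Q$. ∎

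For the system (1), the feedback $u=-\kappa y$ with $\kappa>0$ gives the closed-loop matrix $-[(1-\theta)P+\theta Q]$, where $\theta=\kappa/(1+\kappa)$. At every such gain, the SISO system therefore has the least spread closed-loop poles in $\mathcal S(p,z)$.

## 4. Majorization properties of spectral zeros in MIMO systems

We now use Section 3 with $N=2n$ and

$$
\alpha=(-z_n,\dots,-z_1,\ p_1,\dots,p_n),\qquad \beta=(-p_n,\dots,-p_1,\ z_1,\dots,z_n).
$$

These interlace by (2). By (4), the roots of $\hat f(\cdot,0)$ are the SISO spectral zeros $\pm\hat\mu_i$.

Let $\mathcal F_0$ consist of those $f\in\mathcal F$ for which

$$
f(-s,-t)=f(s,t)\qquad\text{and}\qquad f(0,t)\ \text{is independent of }t. \tag{12}
$$

The set $\mathcal F_0$ is compact. Both conditions in (12) are preserved by (9), so (9) maps $\mathcal F_0$ into itself.

**Lemma 4.1.** *For $\Sigma\in\mathcal S(p,z)$, the polynomial*

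$$
f_\Sigma(s,t):=\det\big(s^2I-tsM-QP\big)
$$

*belongs to $\mathcal F_0$. The roots of $f_\Sigma(\cdot,0)$ are the spectral zeros of $\Sigma$, and $f_\Sigma=\hat f$ if and only if $m=1$.*

*Proof.* The statement about $t=0$, the conditions (12), and condition 1 of Lemma 3.1 are immediate. Condition 2 follows from

$$
s^2I\mp sM-QP=(sI\mp Q)(sI\pm P).
$$

For condition 3, write $s^2I-tsM-QP=(s^2I-P^2)-BB^T(P+tsI)$. Sylvester's identity gives

$$
f_\Sigma(s,t)=\det(s^2I-P^2)\,\det\Big(\tfrac{1+t}2G(-s)+\tfrac{1-t}2G(s)\Big). \tag{13}
$$

Suppose this vanishes at a point with $\vartheta:=\arg s\in(0,\pi)$. The first factor is nonzero, so the second matrix has a unit null vector $v\in\mathbb C^m$. Put

$$
h(s):=v^*G(s)v=1+\sum_i\frac{w_i}{s+p_i}.
$$

Here the $w_i$ are nonnegative and not all zero, and $(1+t)h(-s)+(1-t)h(s)=0$.

Since $\arg(p_i+s)\in(0,\vartheta)$ and $\arg(p_i-s)\in(\vartheta-\pi,0)$, we have

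$$
\arg h(s)\in(-\vartheta,0),\qquad \arg h(-s)\in(0,\pi-\vartheta).
$$

Thus $\rho:=h(-s)/h(s)$ has positive imaginary part, and so does $t=(1+\rho)/(1-\rho)$. This proves condition 3.

If $m=1$, then $f_\Sigma$ is affine in $t$. If $m\ge2$, its top-degree part $s^n\det(sI-tM)$ has a nonzero $t^2$ term. ∎

For $f\in\mathcal F_0$, the roots $\lambda_i=\lambda_i(f,0)$ are nonzero and symmetric about the origin. Fix $1\le k<n$. Let $J=\{n-k+1,\dots,n+k\}$, which indexes the $2k$ roots of smallest modulus, and define

$$
\Phi_k(f):=\sum_{i\in J}\log|\lambda_i|.
$$

In particular, $\Phi_k(f_\Sigma)=2\log(\mu_1\cdots\mu_k)$.

**Lemma 4.2.** *If $f\in\mathcal F_0$ and $f\neq\hat f$, then $\dot\Phi_k>0$.*

*Proof.* Use the notation of Lemma 3.4 with $t_0=0$, and put

$$
S:=\sum_{i\in J}\frac{c_ic_i^T}{\lambda_i}.
$$

Each condition in (12) gives one fact about $S$.

First, $\operatorname{tr}Y(s)=-\partial_tf(s,0)/f(s,0)$ is odd in $s$. Its residues $|c_i|^2$ at opposite poles are therefore equal, and so $\operatorname{tr}S=0$.

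Second, (11) gives $\det(I-tY(0))=1$ for all $t$. Since $Y(0)$ is real symmetric, $Y(0)=0$. Hence

$$
\sum_{l\notin J}\frac{c_lc_l^T}{\lambda_l}=-S.
$$

Define the bilinear form $\langle R,R'\rangle:=\operatorname{tr}R\operatorname{tr}R'-\operatorname{tr}(RR')$. Then $\Delta_{il}=\langle c_ic_i^T,c_lc_l^T\rangle$ and $\Delta_{ii}=0$. Also $\langle S,S\rangle=-\operatorname{tr}S^2$. By Lemma 3.4,

$$
\dot\Phi_k=2\sum_{i\in J}\sum_{l\ne i}\frac{\Delta_{il}}{\lambda_i(\lambda_l-\lambda_i)}.
$$

We use the identity

$$
\frac1{\lambda_i(\lambda_l-\lambda_i)}=\frac1{\lambda_i\lambda_l}+\frac1{\lambda_l(\lambda_l-\lambda_i)}.
$$

For $i,l\in J$, it shows that the terms $(i,l)$ and $(l,i)$ together contribute $2\Delta_{il}/(\lambda_i\lambda_l)$. The total over these pairs is $\langle S,S\rangle$. For $i\in J$ and $l\notin J$, the first fraction on the right contributes a total of $2\langle S,-S\rangle$. Therefore

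$$
\dot\Phi_k=\operatorname{tr}S^2+2\sum_{i\in J,\ l\notin J}\frac{\Delta_{il}}{\lambda_l(\lambda_l-\lambda_i)}. \tag{14}
$$

Every denominator in (14) is positive, because $|\lambda_l|>|\lambda_i|$. Since $f\ne\hat f$, Statement 2 of Lemma 3.4 shows that some numerator is positive. ∎

We can now prove the main result.

**Theorem 4.3.** *Let $\Sigma\in\mathcal S(p,z)$ have $m$ ports, with $p,z$ strictly interlaced as in (2). Then, for $1\le k<n$,*

$$
\prod_{i=1}^k\sqrt{p_iz_i}\ \le\ \prod_{i=1}^k\mu_i\ \le\ \prod_{i=1}^k\hat\mu_i, \tag{15}
$$

*and the three products are equal for $k=n$. Equivalently,*

$$
\log\hat\mu\ \prec\ \log\mu\ \prec\ \tfrac12(\log p+\log z).
$$

*If $m\ge2$, the second inequality in (15) is strict for every $1\le k<n$.*

*Proof.* The continuous function $\Phi_k$ attains its maximum on the compact set $\mathcal F_0$. Since (9) maps $\mathcal F_0$ into itself, $\dot\Phi_k\le0$ at any maximizer. By Lemma 4.2, the only maximizer is $\hat f$. Lemma 4.1 now gives the second inequality and its strictness.

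The first inequality is the classical bound (6), because $\mu=\mathrm{sv}(Q^{1/2}P^{1/2})$. Finally, $\prod_i\mu_i^2=\det Q\det P$ for every member of $\mathcal S(p,z)$, including the SISO one. ∎

**Corollary 4.4.** *For every convex $\varphi$, the sum $\sum_i\varphi(\log\mu_i)$ is minimized over $\mathcal S(p,z)$ by the SISO system and maximized by the decoupled system. This applies to $\sum_i\mu_i^\gamma$ for every real $\gamma$. Moreover, if $m\ge2$, then $\mu_1<\hat\mu_1$ and $\mu_n>\hat\mu_n$.*

Thus the slowest optimal charging mode of a multi-port in $\mathcal S(p,z)$ is slower than that of the one-port, and its fastest mode is faster.

The next result shows that no value allowed by (15) can be excluded.

**Theorem 4.5.** *Assume (2) and fix $1\le k<n$. Every number between the two outer products in (15), end-points included, equals $\mu_1\cdots\mu_k$ for some system in $\mathcal S(p,z)$ with at most two ports.*

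*Proof.* For $\theta\in[0,1]$, put $r_i=p_i+\theta(z_i-p_i)$ for $i\le k$, and $r_i=p_i$ for $i>k$. Let $P=\operatorname{diag}(p)$. By (3), the matrix

$$
R_\theta:=P+b(p,r)\,b(p,r)^T
$$

has the simple eigenvalues $r_i$. Hence $R_\theta=U_\theta\operatorname{diag}(r)U_\theta^T$, with $U_\theta$ orthogonal and continuous in $\theta$. Define

$$
Q_\theta:=R_\theta+U_\theta\, b(r,z)\,b(r,z)^TU_\theta^T.
$$

Then $Q_\theta$ has eigenvalues $z$, and $Q_\theta-P$ is positive semidefinite of rank at most two. So each pair $(P,Q_\theta)$ defines a system in $\mathcal S(p,z)$ with at most two ports.

At $\theta=0$ the rank is one, which gives the upper end-point.

At $\theta=1$, the vector $b(p,r)$ is supported on the first $k$ coordinates and $b(r,z)$ on the last $n-k$. Thus $R_1$, $U_1$ and $Q_1$ are block diagonal, and the first block of $Q_1$ has eigenvalues $z_1,\dots,z_k$. The positive spectral zeros of the first block are at most $z_k$, and those of the second are at least $p_{k+1}$. Taking the determinant of the first block of $Q_1P$ gives $\mu_1\cdots\mu_k=\prod_{i\le k}\sqrt{p_iz_i}$.

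The intermediate values are attained by continuity. ∎

## 5. Positive-real singular values

In this section we bound

$$
\Gamma(\Sigma):=\operatorname{tr}\big[(K_{\max}-K_{\min})^{-1}\big]=\sum_i\frac{\sigma_i}{1-\sigma_i^2}.
$$

The quadratic form $K_{\max}-K_{\min}$ measures the least energy lost in charging the system to a given state and then discharging it.

Let

$$
X:=P^{-1/2}\big(P^{1/2}QP^{1/2}\big)^{1/2}P^{-1/2}.
$$

This is the geometric mean of $P^{-1}$ and $Q$, the unique positive definite solution of $XPX=Q$ [12, Chapter 4]. The matrices $PX$ and $XP$ are diagonalizable with eigenvalues $\mu_i$, and $(XP)^2=QP$.

**Lemma 5.1.** *For $\Sigma\in\mathcal S(p,z)$ we have $K_{\min}=(X-I)(X+I)^{-1}$, and*

$$
\Gamma(\Sigma)=\tfrac14\operatorname{tr}(X-X^{-1})=\frac1{2\pi}\int_0^\infty\operatorname{tr}\big[M(\omega^2I+QP)^{-1}\big]\,d\omega.
$$

*Proof.* Put $K=(X-I)(X+I)^{-1}$. Then $I-K=2(X+I)^{-1}$ and $I+K=X(I-K)$. Hence

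$$
(I-K)Q(I-K)=(I+K)P(I+K),
$$

which rearranges to (5). Moreover,

$$
P+\tfrac12M(I-K)=(X+I)\,PX\,(X+I)^{-1}
$$

has positive eigenvalues. So $K=K_{\min}$, and the first formula for $\Gamma$ follows.

For the second formula, $\int_0^\infty(\omega^2I+QP)^{-1}d\omega=\frac\pi2(XP)^{-1}$. Since $M=XPX-P$, we also have $\operatorname{tr}[M(XP)^{-1}]=\operatorname{tr}X-\operatorname{tr}X^{-1}$. ∎

**Theorem 5.2.** *Assume (2), and let*

$$
\phi(\omega):=\sum_i\Big(\arctan\frac{z_i}\omega-\arctan\frac{p_i}\omega\Big)
$$

*be the phase lag of $g(j\omega)$. Every $\Sigma\in\mathcal S(p,z)$ satisfies*

$$
\sum_i\frac{z_i-p_i}{4\sqrt{p_iz_i}}\ \le\ \sum_i\frac{\sigma_i}{1-\sigma_i^2}\ \le\ \frac1{2\pi}\int_0^\infty\tan\phi(\omega)\,\frac{d\omega}\omega.
$$

*The upper bound is attained if and only if $m=1$. The lower bound is attained by the decoupled system.*

*Proof.* At $s=j\omega$ with $\omega>0$, the last matrix in (13) is $E+jtO$, where

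$$
E=I+B^TP(P^2+\omega^2I)^{-1}B>0,\qquad O=\omega B^T(P^2+\omega^2I)^{-1}B>0.
$$

Write the eigenvalues of $E^{-1}O$ as $\tan\phi_1,\dots,\tan\phi_m$, with $0<\phi_a<\pi/2$. Then

$$
f_\Sigma(j\omega,t)=f_\Sigma(j\omega,0)\prod_{a=1}^m(1+jt\tan\phi_a). \tag{16}
$$

The logarithmic derivative of (16) at $t=0$ gives

$$
\omega\operatorname{tr}\big[M(\omega^2I+QP)^{-1}\big]=\sum_a\tan\phi_a.
$$

Over $[-1,1]$, the argument of (16) increases by $2\sum_a\phi_a$. By (10), this increase equals $2\phi(\omega)$ and is less than $\pi$.

The tangent is strictly superadditive on positive angles whose sum is below $\pi/2$. Hence $\sum_a\tan\phi_a\le\tan\phi(\omega)$, with equality exactly when $m=1$. Lemma 5.1 gives the upper bound and its equality case. The integral is finite, since it equals $\Gamma$ for the SISO system.

For the lower bound, let $x_i$ be the eigenvalues of $X$. They exceed $1$ because $K_{\min}>0$. The matrix $XP^{1/2}$ has singular values $\sqrt{z_i}$, so (7) gives

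$$
\tfrac12(\log z-\log p)\prec\log x.
$$

Now $\Gamma=\frac12\sum_i\sinh(\log x_i)$, and $\sinh$ is convex on $[0,\infty)$. This proves the lower bound. For the decoupled system, $X=\operatorname{diag}\big(\sqrt{z_i/p_i}\big)$ and equality holds. ∎

Both bounds can be evaluated without solving the ARE. They give a relation of the kind proposed in the concluding section of [2].

## 6. Examples

**Example 6.1** (Distributing four modes among ports). Take $p=(1,3,5,7)$ and $z=(2,4,6,8)$, and put $g_J=\prod_{i\in J}(s+z_i)/(s+p_i)$. The numbers $\hat\mu_i^2$ are the roots of

$$
y^4-94y^3+2609y^2-22676y+40320.
$$

*Table I. Squared spectral zeros and their partial products, rounded.*

| System | Ports | $\mu_1^2$ | $\mu_2^2$ | $\mu_3^2$ | $\mu_4^2$ | $(\mu_1\mu_2)^2$ | $(\mu_1\mu_2\mu_3)^2$ |
|---|---|---|---|---|---|---|---|
| $g_{1234}$ | 1 | 2.37 | 11.64 | 28.20 | 51.78 | 27.61 | 778.6 |
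| $g_{12}\oplus g_{34}$ | 2 | 2.23 | 10.77 | 31.26 | 53.74 | 24.00 | 750.3 |
| $g_{13}\oplus g_{24}$ | 2 | 2.07 | 12.28 | 28.93 | 54.72 | 25.47 | 736.9 |
| $g_{14}\oplus g_{23}$ | 2 | 2.04 | 12.74 | 28.26 | 54.96 | 25.96 | 733.6 |
| decoupled | 4 | 2 | 12 | 30 | 56 | 24 | 720 |

The interlacing bounds $p_i<\mu_i<z_i$ give $9<(\mu_1\mu_2)^2<64$. By Theorems 4.3 and 4.5, the exact range over all of $\mathcal S(p,z)$ runs from $24$ to approximately $27.61$.

The value $\mu_2$ occurs on both sides of $\hat\mu_2$. So the comparison of partial products cannot be replaced by a term-by-term comparison.

**Example 6.2** (Failure without interlacing). Take $p=(1,2,5)$ and $z=(3,6,7)$. Two systems of the form (1) with these poles and zeros are

$$
G_1=\frac{s+7}{s+1}\oplus\frac{(s+3)(s+6)}{(s+2)(s+5)},\qquad G_2=\frac{s+7}{s+2}\oplus\frac{(s+3)(s+6)}{(s+1)(s+5)}.
$$

The squared spectral zeros of $G_1$ are $7$ and $(35\pm\sqrt{505})/2$. Those of $G_2$ are $14$ and $(31\pm\sqrt{601})/2$.

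A system with least spread $\log\mu$ would minimize both $\sum\mu_i^2$ and $\mu_3$. Every system with these data satisfies

$$
\sum_i\mu_i^2=\operatorname{tr}QP=62-\tfrac12\operatorname{tr}M^2,\qquad \operatorname{tr}M=8,\qquad 0\le M\le6I.
$$

Hence $\sum\mu_i^2\ge42$, with equality exactly when $M$ has eigenvalues $0,2,6$. The system $G_1$ attains this bound.

In the equality case, a unit vector $v$ with $Mv=6v$ satisfies $v^TQv-v^TPv=6$. This forces $Qv=7v$ and $Pv=v$. On $v^\perp$ the matrix $M$ has rank one, so the system has the same spectral zeros as $G_1$.

However, $\mu_3^2\approx28.74$ for $G_1$, while $\mu_3^2\approx27.76$ for $G_2$. So no system minimizes both quantities.

## 7. Concluding remarks

We compared all strictly passive symmetric systems that share the same strictly interlaced poles and zeros. Among them, the SISO system has the least spread spectral zeros (Theorem 4.3), the least spread closed-loop poles (Theorem 3.5), and the largest value of $\sum\sigma_i/(1-\sigma_i^2)$ (Theorem 5.2). Each of these properties characterizes it. In all three proofs, interlacing enters through the fact that disjoint bounded intervals subtend a total angle less than $\pi$.

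Theorem 4.5 gives the range of each partial product separately. The full set of attainable vectors $(\mu_1,\dots,\mu_n)$ remains to be described.

For non-interlaced data, Example 6.2 rules out a single least spread system in general. It is natural to ask whether the spectral zeros of every symmetric system still log-majorize those of some system with the same poles and zeros and the smallest possible number of ports.

## References

[1] J. C. Willems, "Realization of systems with internal passivity and symmetry constraints," *J. Franklin Inst.*, vol. 301, 1976.

[2] S. Kumar and M. N. Belur, "Interlacing properties of system-poles, system-zeros, and spectral-zeros in MIMO systems," *IEEE Trans. Automat. Control*, vol. 67, pp. 3746–3753, 2022. Citations refer to the version arXiv:2007.13599.

[3] W. Fulton, "Eigenvalues, invariant factors, highest weights, and Schubert calculus," *Bull. Amer. Math. Soc.*, vol. 37, 2000.

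[4] A. S. Buch, "Eigenvalues of Hermitian matrices with positive sum of bounded rank," arXiv:math/0411063.

[5] A. Gribinski, "On majorization for polynomials sharing a common interlacer," arXiv:2212.13935.

[6] J. W. Helton and V. Vinnikov, "Linear matrix inequality representation of sets," *Comm. Pure Appl. Math.*, vol. 60, 2007.

[7] A. S. Lewis, P. A. Parrilo and M. V. Ramana, "The Lax conjecture is true," *Proc. Amer. Math. Soc.*, vol. 133, 2005.

[8] D. E. Speyer, "Horn's problem, Vinnikov curves, and the hive cone," *Duke Math. J.*, vol. 127, 2005.

[9] T. M. Liggett and A. Vandenberg-Rodes, "Stability on $\{0,1,2,\dots\}^S$: birth-death chains and particle systems," arXiv:1009.4899.

[10] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[11] J. Borcea and P. Brändén, "Multivariate Pólya–Schur classification problems in the Weyl algebra," arXiv:math/0606360.

[12] R. Bhatia, *Positive Definite Matrices*. Princeton University Press, 2007.
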